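\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal Traffic Allocation Among Creators with\\ Bass Follower Growth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Feng and Wan (2026) describe how a platform should divide a fixed flow of traffic among $N$ creators with Bass follower growth in order to maximize discounted revenue from advertising and followers. Their proof uses the maximum principle, nine lemmas and an induction over switching stages. We give a self-contained proof in one-variable calculus. Revenue is written as a concave term minus one penalty per creator. The policy maximizes the concave term at every instant, and it brings each penalty to its minimum value, zero. This split is modeled on the prevailing-charge argument for bandits, but no index theorem is used. The original statement includes an inequality on the initial marginal values, which its proof assumes and which can fail. We obtain the original policy whenever the inequality holds, and we cover all other initial states by prescribing the opening phase. If no creator starts at capacity, the optimal allocation is unique up to the order of tied creators.
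\end{abstract}

\section{Introduction}

A content platform that sends a viewer to a creator can be paid twice: at once by an advertiser, and again later if the viewer becomes a paying follower. With word of mouth, the second payment first grows and then shrinks as the creator's audience builds. The creator with the best marginal return today is therefore not always the right one to promote.

\citet{WFW}, henceforth WFW, study this problem with deterministic Bass growth and discounted revenue. Their main result, Theorem~3, describes the optimal policy for $N$ creators. Traffic is shared within an active set so that its members have equal marginal values. An outsider is admitted when this common value comes within a threshold of the outsider's own value. If the newcomer's growth is still accelerating, it first receives all the traffic for a while, a phase that WFW call a conditional reversal. We ask two questions about this theorem.

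\textbf{Research Question 1:} Can the policy be shown optimal by comparing its revenue directly with that of any other allocation? It can, and two pointwise inequalities suffice. We measure each creator's progress by the cumulative traffic it has received, and we flatten the hump in its marginal value. The flattened problem is concave, so the tangent-line inequality shows that the policy is best for it at every instant. The error caused by flattening is a single-peaked function of cumulative traffic. Comparing any allocation with an uninterrupted run that passes the peak at the same moment shows that the discounted error is nonnegative. Under the policy it is zero.

\textbf{Research Question 2:} Which initial states does the theorem cover, and are there other optimal allocations? Item (iii) of WFW's theorem says that one creator initially leads every other by more than that other's threshold. It is listed among the conclusions, but their proof uses it as an assumption, and Example~\ref{ex} shows that it cannot be a conclusion. We prove their theorem under that assumption, with the same thresholds, and the same argument handles every remaining initial state. When no creator starts at capacity, the cases of equality show that the only freedom is the order of tied creators.

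Section~\ref{sec:lit} compares the argument with earlier ones, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:two} and~\ref{sec:many} state the results for two and for $N$ creators, with theorems numbered as in WFW. Section~\ref{sec:end} concludes. Proofs follow the references; Sections~\ref{ec:lemma} and~\ref{ec:main} contain the entire proof of the main theorem.

\section{Literature Review}\label{sec:lit}

Three features make the present proof short: (i) it solves \emph{one scalar equation} for each accelerating creator, at the initial state only; (ii) it compares allocations \emph{pointwise in time}; and (iii) it verifies optimality for \emph{all stages at once}.

The closest work is WFW, which contains the only earlier proof of the theorem that we know. The model, the policy and the threshold equation \eqref{eq:v} are theirs, and Lemma~\ref{lem:v} reproves their existence result for that equation with a different unknown. WFW introduce costates, prove them positive, and track the signs of pairwise switching functions from stage to stage. They conclude from concavity of the Hamiltonian in the state for a fixed control. The usual sufficiency theorems of Mangasarian and Arrow ask for more, namely joint concavity or concavity after maximizing over the control. A direct comparison of revenues needs none of these steps.

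In method, our debt is to the theory of multi-armed bandits \citep{Gittins}, which WFW do not use. A creator without traffic does not change, so after an integration by parts the model is a deterministic bandit. Describing an allocation by one clock per project follows \citet{Mandelbaum}. Bounding the true rewards by nonincreasing ones, for which greedy allocation is optimal, is the prevailing-charge argument of \citet{Weber}. Our level $c_i$ plays the role of the Gittins index, and our flattened marginal value plays the role of the prevailing charge. Gathering a project's service into one block is in the spirit of the classical interchange arguments. Rules that serve a job alone and later share the server also appear in queueing with nonmonotone hazard rates \citep{AAR}.

The general index theorem thus offers a second route to the result, but a longer one. The short proofs of \citet{Weber} and \citet{Tsitsiklis} concern discrete decision epochs, so they do not directly cover continuous sharing. In continuous time, \citet{EK} use optimal stopping and time changes, and \citet{KM} use excursion theory. \citet{BK} use a representation property of the index process, and also characterize all optimal strategies. Even with randomness removed, this route requires the index at every state, its running minimum, and a comparison of rewards under arbitrary time changes. One must then compute the index and translate the result into WFW's recursion. Here that work is replaced by one root (Lemma~\ref{lem:v}) and a comparison with a line of slope one (Lemma~\ref{lem:pen}). The saving comes from the single peak of the Bass marginal value; the cited theorems are far more general.

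\section{Model}\label{sec:model}

\subsubsection*{Creators and Revenue.}
Creator $i\in\{1,\dots,N\}$ has capability $\rho_i$, where $\rho_1>\dots>\rho_N>0$, and follower capacity $m_i>0$. At time $t$ it has $\cS_i(t)$ followers, receives traffic $\cA_i(t)$, and earns revenue at rate $\rho_i[\cA_i(t)+r\cS_i(t)]$, where $r>0$.

\subsubsection*{Control and Dynamics.}
An \emph{allocation} is a measurable function $\cA$ of time with $\cA_i(t)\ge0$ and $\sum_i\cA_i(t)=A$, where $A>0$ is fixed. Followers grow as in \citet{Bass}:
\begin{equation}\label{eq:dyn}
\dot\cS_i=\cA_iF_i(\cS_i),\qquad \cS_i(0)=S_i\in[0,m_i],\qquad
F_i(s)=\Big(p\rho_i+\frac{qs}{m_i}\Big)\Big(1-\frac{s}{m_i}\Big).
\end{equation}
Here $p>0$ and $q\ge0$, and $q=0$ gives linear growth.

\subsubsection*{Platform's Optimization Problem.}
For a discount rate $\delta>0$, an allocation is \emph{optimal} if it maximizes
\[
\Pi=\int_0^\infty e^{-\delta t}\sum_{i=1}^N\rho_i\big[\cA_i(t)+r\cS_i(t)\big]\,dt
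\]
over all allocations. These include every allocation generated by a feedback policy.

\subsubsection*{Marginal Values.}
Define
\[
\Phi_i(s)=\rho_i\Big[1+\frac r\delta F_i(s)\Big],\qquad \phi_i=\Phi_i(S_i),\qquad
\tilde S_i=\frac{m_i(q-p\rho_i)}{2q},
\]
with $\tilde S_i=-\infty$ if $q=0$. The \emph{marginal value} of creator $i$ at time $t$ is $\Phi_i(\cS_i(t))$. Since $m_iF_i'(s)=q-p\rho_i-2qs/m_i$, the derivative $\Phi_i'(s)$ has the sign of $\tilde S_i-s$.

Let $\Xi_i$ be the follower path under full traffic, so that $\Xi_i'=AF_i(\Xi_i)$ and $\Xi_i(0)=S_i$, and put
\[
f_i(x)=\Phi_i(\Xi_i(x)),\qquad b_i=\min\{x\ge0:\Xi_i(x)\ge\tilde S_i\}.
\]
If $S_i=m_i$, then $f_i\equiv\rho_i$. If $S_i<m_i$, then $\Xi_i$ increases strictly toward $m_i$ without reaching it, and so
\begin{equation}\label{eq:shape}
f_i'>0\ \text{ on }[0,b_i),\qquad f_i'<0\ \text{ on }(b_i,\infty),\qquad
\lim_{x\to\infty}f_i(x)=\rho_i<\phi_i=f_i(0).
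\end{equation}

\section{Optimal Policy: Two Creators}\label{sec:two}

For two creators the policy can be described by curves in the state space. We deduce both theorems of this section from the results of Section~\ref{sec:many}.

\subsection{The Linear Model}

\begin{theorem}\label{thm:lin}
Let $N=2$, $q=0$ and $S_i<m_i$ for $i=1,2$. Define
\begin{align*}
g(s)&=\frac{m_2\rho_1^2}{m_1\rho_2^2}\,s-\frac{m_2}{\rho_2^2}\Big[\frac{\delta}{pr}(\rho_1-\rho_2)+\rho_1^2-\rho_2^2\Big],\\
h(s)&=A\,\frac{m_1^2\rho_2^3(m_2-g(s))}{m_1^2\rho_2^3(m_2-g(s))+m_2^2\rho_1^3(m_1-s)}.
\end{align*}
An optimal allocation exists. In every optimal allocation, at almost every time, $\cA_1$ equals $A$, $h(\cS_1)$ or $0$ according as $\cS_2$ is greater than, equal to or less than $g(\cS_1)$.
\end{theorem}

WFW print $m_1,m_2$ where $h$ has $m_1^2,m_2^2$. The squares are lost in the last line of their derivation; the preceding line agrees with the formula above.

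\subsection{The Bass Model}

With word of mouth, a creator can be worth more than its current marginal value. The next lemma supplies the correction. It concerns a single creator and applies for any $N$.

\begin{lemma}\label{lem:v}
If $S_i<\tilde S_i$, there is exactly one $v_i>b_i$ such that
\begin{equation}\label{eq:v}
\int_0^{v_i}e^{-\delta x}\big[f_i(v_i)-f_i(x)\big]\,dx=0.
\end{equation}
It satisfies $\phi_i<f_i(v_i)<f_i(b_i)$.
\end{lemma}

If $S_i\ge\tilde S_i$, set $v_i=0$. In both cases define the \emph{activation level} and the \emph{activation threshold} by
\begin{equation}\label{eq:c}
c_i=f_i(v_i),\qquad \eta_i=c_i-\phi_i.
\end{equation}
These are the thresholds constructed by WFW. Write $G_i(s)$ for the value of $c_i$ when $S_i=s$, and let $\beta_i=-\rho_iF_i'F_i$.

\begin{theorem}\label{thm:two}
Let $N=2$ and $S_i<m_i$ for $i=1,2$. For each $s_2\in[0,m_2)$, the set $\{s_1\in[0,m_1]:G_1(s_1)\ge G_2(s_2)\}$ is an interval $[g_2(s_2),g_1(s_2)]$. An optimal allocation exists, and every optimal allocation satisfies, at almost every time,
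\[
\cA_1=\begin{cases}
A&\text{if }g_2(\cS_2)\le\cS_1<g_1(\cS_2),\\[3pt]
\dfrac{A\,\beta_2(\cS_2)}{\beta_1(g_1(\cS_2))+\beta_2(\cS_2)}&\text{if }\cS_1=g_1(\cS_2)\text{ and }\cS_2>\tilde S_2,\\[9pt]
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\section{Optimal Policy: Multiple Creators}\label{sec:many}

\subsection{The Optimal Policy}

We now state the main theorem. Note that a creator $j$ who has received no traffic still has $S_j$ followers and marginal value $\phi_j$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $N$ and the initial states $S_i\in[0,m_i]$ be arbitrary. Choose any $k$ that maximizes $\phi_k+\eta_k$. Give all traffic to $k$ until time $t_0=v_k$, set $M_0=\{k\}$, and perform the following stages for $\ell=0,1,\dots$
\begin{itemize}
\item[(1)] From time $t_\ell$, divide all traffic among the members of $M_\ell$ so that their marginal values keep a common value $\Phi_{M_\ell}(t)$. Continue until
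\[
\tau_\ell=\inf\{t\ge t_\ell:\ \Phi_{M_\ell}(t)-\phi_j\le\eta_j\text{ for some }j\notin M_\ell\},
\]
or forever if $\tau_\ell=\infty$.
\item[(2)] Choose any $j\notin M_\ell$ that meets this condition at $\tau_\ell$. If $S_j\ge\tilde S_j$, set $t_{\ell+1}=\tau_\ell$. If $S_j<\tilde S_j$, give all traffic to $j$ until the first time $t_{\ell+1}$ at which $\cS_j\ge\tilde S_j$ and $\Phi_j(\cS_j)=\Phi_{M_\ell}(\tau_\ell)$.
\item[(3)] Set $M_{\ell+1}=M_\ell\cup\{j\}$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] $\eta_j>0$ if $S_j<\tilde S_j$, and $\eta_j=0$ otherwise.
\item[(ii)] The procedure is well defined, has at most $N$ stages, and yields an optimal allocation.
\item[(iii)] If a creator $k$ satisfies
\begin{equation}\label{eq:lead}
\phi_k-\phi_j>\eta_j\qquad\text{for all }j\ne k,
\end{equation}
then it is the creator chosen first, and taking $t_0=0$ yields the same allocation.
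\end{itemize}
\end{theorem}

Under \eqref{eq:lead}, the procedure with $t_0=0$ is exactly the one in Theorem~3 of WFW. Our proof also gives a converse.

\begin{proposition}\label{prop:unique}
If $S_i<m_i$ for all $i$, then every optimal allocation agrees almost everywhere with an allocation of Theorem~\ref{thm:main}, for some choice of order among creators with equal activation levels.
\end{proposition}

\subsection{Illustration of the Opening Phase}

The following example shows that no choice of nonnegative thresholds turns \eqref{eq:lead} into a conclusion valid for all initial states. It is an instance of Case 2B in WFW's own discussion of two creators.

\begin{example}\label{ex}
Let $(\rho_1,\rho_2)=(2,1.5)$, $(m_1,m_2)=(10,15)$, $p=\delta=1$, $r=2$, $q=20$ and $S_2=0$, with any $A>0$. Then $\phi_2=6$ and $\eta_2>0$. On $[\tilde S_1,m_1]=[4.5,10]$, the function $\Phi_1$ falls from $26.2$ to $2$. Hence there is an open interval of values $S_1$ for which
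\[
\phi_2<\phi_1=c_1<c_2.
\]
By Proposition~\ref{prop:unique}, every optimal allocation begins by serving creator 2 alone. But \eqref{eq:lead}, with any nonnegative thresholds, would force $k=1$. The recursion started at time $0$ would then serve creator 1 alone for a positive time.
\end{example}

\section{Conclusion}\label{sec:end}

Each part of the policy answers to one term of the revenue. Equalizing marginal values maximizes the concave term, and leaving a conditional reversal uninterrupted removes the penalty. The proof of Theorem~\ref{thm:main} uses the Bass formula only through the shape \eqref{eq:shape}. It does rely on a creator's followers staying fixed in the absence of traffic, so models with attrition or with spillovers between creators would need a different argument.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bfseries Proofs of Statements\end{center}

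\section{Proof of Lemma~\ref{lem:v}}\label{ec:lemma}

Drop the subscript $i$, and note that $b>0$. Let $K(v)=\int_0^ve^{-\delta x}[f(v)-f(x)]\,dx$. Then $K(0)=0$ and $K'(v)=f'(v)(1-e^{-\delta v})/\delta$. By \eqref{eq:shape}, $K(b)>0$ and $K$ decreases strictly on $[b,\infty)$. Let $w>b$ be the point with $f(w)=\phi$. Since $f>\phi$ on $(0,w)$, we have $K(w)<0$. So $K$ has exactly one zero $v>b$. It lies in $(b,w)$, which gives $\phi<f(v)<f(b)$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{ec:main}

Part (i) follows from Lemma~\ref{lem:v} and \eqref{eq:c}. For the other parts, describe an allocation by its clocks
\[
u_i(t)=\frac1A\int_0^t\cA_i(s)\,ds.
\]
They are nonnegative and nondecreasing, and they sum to $t$. Call any family with these properties a \emph{schedule}. Every schedule satisfies
\begin{equation}\label{eq:lip}
0\le u_i(t)-u_i(s)\le t-s\qquad(s\le t),
\end{equation}
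so it comes from the allocation $\cA_i=A\dot u_i$. By the chain rule, the solution of \eqref{eq:dyn} is $\cS_i(t)=\Xi_i(u_i(t))$. The marginal value of creator $i$ is therefore $f_i(u_i(t))$.

Define the flattened marginal value
\[
\bar f_i(x)=f_i(\max\{x,v_i\}).
\]
It is continuous and nonincreasing, and it equals $c_i$ on $[0,v_i]$. Say that creator $i$ \emph{starts with a run} if it receives no traffic before some time $\tau$ and all traffic during $[\tau,\tau+v_i]$.

\subsection{Construction of the Proposed Policy}

We check that the procedure defines a schedule $u^*$ in which every creator who is ever served starts with a run, and that at each time there is a level $L(t)$ with
\begin{equation}\label{eq:level}
\bar f_i(u_i^*(t))\le L(t)\quad\text{for all }i,\qquad\text{with equality if }u_i^*(t)>0.
\end{equation}

On $[0,t_0]$ take $L=c_k$. Stage $0$ then begins in the following position:
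\begin{equation}\label{eq:start}
u_i^*\ge v_i\text{ and }f_i(u_i^*)=L\quad(i\in M_\ell),\qquad
u_j^*=0\text{ and }c_j\le L\quad(j\notin M_\ell).
\end{equation}
Suppose that stage $\ell$ begins in this position. If no member of $M_\ell$ is at capacity, let $U_i$ be the inverse of $f_i$ on $[v_i,\infty)$ for $i\in M_\ell$. Keeping the marginal values equal means that
\[
u_i^*(t)=U_i(L(t))\quad(i\in M_\ell),\qquad\text{where}\quad\sum_{i\in M_\ell}U_i(L(t))=t.
\]
As the level falls from $L(t_\ell)$ toward $\max_{i\in M_\ell}\rho_i$, the sum increases continuously and strictly from $t_\ell$ to $\infty$, by \eqref{eq:shape}. These equations therefore determine a continuous, strictly decreasing $L(t)$ and increasing clocks. If instead a member of $M_\ell$ is at capacity, it is the only such member, because capabilities are distinct. Traffic to any other member would break the equality, so this member takes all traffic and $L$ stays constant.

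In either case \eqref{eq:start}, and hence \eqref{eq:level}, holds throughout step (1), which ends when $L$ reaches $\max_{j\notin M_\ell}c_j$, if it ever does. The chosen creator $j$ thus has $c_j=L(\tau_\ell)$, so step (2) is a run of length exactly $v_j$. Keep $L=c_j$ during this run. Then \eqref{eq:level} persists, and the next stage begins in position \eqref{eq:start}. Each completed stage adds a creator, so there are at most $N$ stages and the last continues forever.

The resulting state never returns to a value it has left, and it rests only when a creator at capacity takes all traffic forever. The allocation can therefore also be written as a feedback policy.

\subsection{Verification of Optimality}

Put
\[
C_i(x)=\int_0^x\bar f_i(y)\,dy,\qquad
D_i(x)=\int_0^x\big[\bar f_i(y)-f_i(y)\big]\,dy,\qquad
\Lambda_i(u_i)=\int_0^\infty e^{-\delta t}D_i(u_i(t))\,dt.
\]
Integration by parts gives $\int_0^\infty e^{-\delta t}\cA_i\,dt=\delta A\int_0^\infty e^{-\delta t}u_i\,dt$. Creator $i$ therefore contributes $\int_0^\infty e^{-\delta t}\rho_i[\delta Au_i+r\Xi_i(u_i)]\,dt$ to $\Pi$. The function $\rho_i[\delta Ax+r\Xi_i(x)]$ equals $r\rho_iS_i$ at $x=0$ and has derivative $\delta Af_i=\delta A(C_i'-D_i')$. Hence every schedule $u$ has revenue
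\begin{equation}\label{eq:split}
\Pi(u)=\frac r\delta\sum_i\rho_iS_i
+\delta A\int_0^\infty e^{-\delta t}\sum_iC_i(u_i(t))\,dt
-\delta A\sum_i\Lambda_i(u_i).
\end{equation}
All the integrals converge, since $f_i$ is bounded and $u_i(t)\le t$.

\paragraph{The concave term.}
Each $C_i$ is concave. By \eqref{eq:level}, for all $x\ge0$,
\begin{equation}\label{eq:tangent}
C_i(x)-C_i(u_i^*(t))\le\bar f_i(u_i^*(t))\,[x-u_i^*(t)]\le L(t)\,[x-u_i^*(t)].
\end{equation}
Take $x=u_i(t)$ and add over $i$. Both schedules sum to $t$, so
\begin{equation}\label{eq:greedy}
\sum_iC_i(u_i(t))\le\sum_iC_i(u_i^*(t))\qquad\text{for every }t.
\end{equation}

\paragraph{The penalties.}
If $v_i=0$, then $D_i\equiv0$ and there is no penalty. The other case is the following lemma.

\begin{lemma}\label{lem:pen}
If $v_i>0$, then $\Lambda_i(u_i)\ge0$ for every schedule $u$. Equality holds if and only if creator $i$ is never served or starts with a run.
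\end{lemma}

\begin{proof}
Drop the subscript $i$. By Lemma~\ref{lem:v} there is an $a\in(0,b)$ with $f(a)=c$. We have $D(0)=0$, and $D'=c-f$ on $[0,v]$. So $D$ increases strictly on $[0,a]$, decreases strictly on $[a,v]$, and is constant afterward.

For $\tau\ge0$, let $z_\tau(t)=\max\{t-\tau,0\}$. Integration by parts and \eqref{eq:v} give
\[
\Lambda(z_\tau)=e^{-\delta\tau}\int_0^\infty e^{-\delta x}D(x)\,dx
=\frac{e^{-\delta\tau}}{\delta}\int_0^ve^{-\delta x}[c-f(x)]\,dx=0.
\]
The creator starts with a run at time $\tau$ exactly when $\min\{u,v\}\equiv\min\{z_\tau,v\}$. In that case $D(u)\equiv D(z_\tau)$, so $\Lambda(u)=0$.

Now let $u$ be any clock. If $u$ never reaches $a$, then $D(u(t))\ge0$ for all $t$, and $\Lambda(u)=0$ exactly when $u\equiv0$. Otherwise choose $\theta$ with $u(\theta)=a$, and let $\tau=\theta-a\ge0$. By \eqref{eq:lip},
\[
z_\tau(t)\le u(t)\le a\quad(t\le\theta),\qquad a\le u(t)\le z_\tau(t)\quad(t\ge\theta).
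\]
Thus $u(t)$ always lies between $z_\tau(t)$ and the peak of $D$. It follows that $D(u(t))\ge D(z_\tau(t))$ for every $t$, and so $\Lambda(u)\ge\Lambda(z_\tau)=0$. If equality holds, continuity gives $D(u)\equiv D(z_\tau)$. Strict monotonicity of $D$ on $[0,a]$ and on $[a,v]$ then gives $\min\{u,v\}\equiv\min\{z_\tau,v\}$.
\end{proof}

By Lemma~\ref{lem:pen}, $\Lambda_i(u_i)\ge0=\Lambda_i(u_i^*)$ for every $i$. Together with \eqref{eq:split} and \eqref{eq:greedy}, this gives $\Pi(u)\le\Pi(u^*)$ and proves part (ii).

For part (iii), condition \eqref{eq:lead} says that $\phi_k>c_j$ for all $j\ne k$. Since $c_k\ge\phi_k$, creator $k$ is chosen first. Moreover $f_k\ge\phi_k$ on $[0,v_k]$, so the stopping condition of step (1) is not met on that interval. Starting stage $0$ at time $0$ therefore changes nothing.\qed

\section{Proof of Proposition~\ref{prop:unique}}

Let $u$ be optimal. By \eqref{eq:split}, all its penalties vanish, and by continuity \eqref{eq:greedy} is an equality for every $t$. So equality holds throughout \eqref{eq:tangent} at $x=u_i(t)$. That is, both $u_i(t)$ and $u_i^*(t)$ maximize $C_i(x)-L(t)x$ over $x\ge0$. Since $\bar f_i$ equals $c_i$ on $[0,v_i]$ and decreases strictly afterward, $u_i(t)=u_i^*(t)$ whenever $L(t)\ne c_i$.

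The level $L$ has finitely many maximal intervals of constancy, all bounded, and decreases strictly elsewhere. By continuity, $u=u^*$ outside these intervals and at their endpoints. On an interval where $L=c$, the schedule $u^*$ takes each clock with $c_i=c$ from $0$ to $v_i$ and leaves the other clocks fixed. Hence $u$ does the same. By Lemma~\ref{lem:pen}, it does so through runs, which must fill the interval one after another. The procedure permits every order of these runs.\qed

\section{Proofs of Theorems~\ref{thm:lin} and~\ref{thm:two}}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:unique}, it suffices to examine the schedules $u^*$.

\subsection{Bass Growth}

We first find the shape of $G_i$. For $s\ge\tilde S_i$ we have $G_i(s)=\Phi_i(s)$, which decreases strictly. If $\tilde S_i>0$, let $\Xi$, $f$ and $b$ be those of creator $i$ started from zero followers. For $0\le x<b$, Lemma~\ref{lem:v} gives $G_i(\Xi(x))=f(w(x))>f(x)$, where $w(x)$ is the unique root $w>b$ of
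\[
\int_x^we^{-\delta y}[f(w)-f(y)]\,dy=0.
\]
At this root, the partial derivatives of the left side in $w$ and in $x$ are $f'(w)\int_x^we^{-\delta y}\,dy<0$ and $-e^{-\delta x}[f(w)-f(x)]<0$. By the implicit function theorem, $w(x)$ is continuous and strictly decreasing. So $G_i$ is continuous and strictly increasing on $[0,\tilde S_i)$. The bounds $\Phi_i(s)<G_i(s)<\Phi_i(\tilde S_i)$ of Lemma~\ref{lem:v} give continuity at $\tilde S_i$.

Thus $G_i$ is continuous and single-peaked, with the same maximum as $\Phi_i$ on $[0,m_i]$. Since $\Phi_1(m_1y)>\Phi_2(m_2y)$ for $y\in[0,1]$, we have $\max G_1>\max G_2$. The set in Theorem~\ref{thm:two} is therefore a nonempty closed interval.

Now follow $u^*$, ignoring the finitely many times at which a phase begins or ends. During a run of creator $i$, the value $G_i(\cS_i)$ rises from $c_i$ and then falls back to $c_i$, while the other creator has $G_j(\cS_j)\le L=c_i$. In step (1) of stage $0$ we have $G_k(\cS_k)=L>c_j=G_j(\cS_j)$ for $j\ne k$. So before stage $1$, the creator being served has the strictly larger value of $G$. If this is creator 1, then $g_2(\cS_2)\le\cS_1<g_1(\cS_2)$, by continuity of $G_1$ and because $\cS_1<m_1$. If it is creator 2, then $\cS_1\notin[g_2(\cS_2),g_1(\cS_2)]$.

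In stage $1$ both creators have $\cS_i>\tilde S_i$, and $G_1(\cS_1)=L=G_2(\cS_2)$. Hence $\cS_1=g_1(\cS_2)$. Differentiating $\Phi_1(\cS_1)=\Phi_2(\cS_2)$ in time gives $\beta_1(\cS_1)\cA_1=\beta_2(\cS_2)\cA_2$, with both coefficients positive. As $\cA_1+\cA_2=A$, this is the stated split, and Theorem~\ref{thm:two} follows.\qed

\subsection{Linear Growth}

The preceding argument includes $q=0$, where $G_i=\Phi_i$. It shows that, at almost every time, the creator with the larger marginal value takes all traffic, and that $\cA_1=A\beta_2/(\beta_1+\beta_2)$ when the values are equal. For $q=0$,
\[
\Phi_1(s_1)-\Phi_2(s_2)=\frac{pr\rho_2^2}{\delta m_2}\big[s_2-g(s_1)\big],\qquad
\beta_i(s)=\frac{p^2\rho_i^3(m_i-s)}{m_i^2}.
\]
Substituting these expressions gives Theorem~\ref{thm:lin}.\qed

\end{document}
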